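\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\tq}{\widetilde q}
\newcommand{\tX}{\widetilde\Xi}
\newcommand{\bG}{\bar G}
\newcommand{\bb}{\bar\beta}
\newcommand{\av}[1]{\langle #1\rangle_t}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\title{Sharp tracking bounds for compressed-communication distributed adaptive estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the worst-case tracking error of the compressed-communication distributed least mean squares (LMS) algorithm of Gan, Chen and Wang. Under their cooperative excitation condition, we prove a smaller mean-square bound on a larger set of step sizes. In the new bound, the cost of a long excitation window and the cost of a poorly connected network are added, whereas the earlier bound multiplies them. For window length $h$ and weighted spectral gap $\kappa$, this reduces the tuned error due to parameter variation from order $h^2/\kappa$ to order $h/\sqrt\kappa$ when the window is long. A lower bound matches the new bound up to an absolute constant. It holds on every connected network and in every dimension at least two, for excitation below an explicit level and step sizes away from the stability boundary. For small steps and weak excitation, the constant in the parameter-variation term is asymptotically exact. Finally, an error-feedback version of the algorithm admits biased compressors and removes the compression factor from the leading term. The upper bounds allow dependent and nonstationary regressors, including those generated by feedback.
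\end{abstract}

\section{Introduction}

In distributed adaptive estimation, a network of sensors follows a moving parameter by combining local measurements with messages from neighbors. LMS recursions are a standard tool for this task \cite{Sayed}. Their classical theory assumes independent or stationary regressors, which rules out most feedback systems. Xie and Guo \cite{XG1,XG2} removed these assumptions for consensus LMS by using a cooperative form of Guo's conditional excitation condition \cite{Guo}. Their algorithms exchange uncompressed vectors.

Compressed messages have mainly been studied for a fixed target. Carpentiero et al.\ \cite{CMS1,CMS2} analyzed differentially compressed diffusion with unbiased compressors. Nassif et al.\ \cite{Nassif} added error feedback, allowed biased compressors, and recovered the uncompressed performance for small steps. These analyses do not cover a moving parameter observed under conditional excitation alone.

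The closest work is that of Gan, Chen and Wang \cite{GCW}, and it contains the best bound we know for this problem. They introduced a compressed-communication distributed LMS algorithm (CC-DLMS) with adaptation rate $\mu$, compression weight $\zeta$ and consensus weight $\nu$. Let $\eta=\zeta\mu$, let $\rho$ be the compression parameter, let $h$ and $\beta$ be the window and level of excitation, and let $\kappa$ be $\nu$ times the spectral gap of the network. Theorem 1 of \cite{GCW} assumes $\mu,\nu\in(0,1)$, $\mu(1+2\nu)\le1$ and $\zeta(1+\rho)<2$. After its constants are collected, it bounds the limiting mean-square error of the auxiliary states by
\begin{equation}\label{old}
\big[\eta^2(1+\rho)c_d+\gamma^2c_\omega\big]T_0,\qquad
T_0=\frac{(2+\kappa)\,[2+8\zeta h(h+1)]}{\kappa\beta\eta\,[2-\zeta(1+\rho)]}.
\end{equation}
Here $c_d$ and $\gamma^2c_\omega$ bound the powers of the noise and of the parameter variation. No lower bound is given there.

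This paper determines the correct order of the error. For the same algorithm and the same assumptions on the data, we replace \eqref{old} by
\begin{equation}\label{new}
\Big[\frac{\eta^2(1+\rho)c_d}{4}+\gamma^2c_\omega\Big]\,
\frac{1+\kappa}{\beta\,[2-\eta(1+\rho)g]}\Big(\frac1{\kappa\eta}+\eta h^2+5h\Big),
\end{equation}
where $g\le1+2\nu$ is a network constant and the only step-size condition is $\eta(1+\rho)g<2$. The bound \eqref{new} is at most half of \eqref{old} whenever the latter applies, and the ratio between the two is unbounded. We then prove a matching lower bound. It shows in particular that the factor $1+\rho$ is a real cost of CC-DLMS, however many sensors there are. Changing one term of the estimate update removes this factor from the leading term.

Several ingredients come from earlier work. The one-step energy inequality and its summation over a window follow \cite{GCW}. For a single deterministic gradient estimator, the slowdown at large gain goes back to Sondhi and Mitra \cite{SM}, and Chitour et al.\ \cite{CMP} determined its worst-case order in fixed dimension. Our rotating regressors are a standard example of this effect. Error feedback is due to Seide et al.\ \cite{Seide}. We use it in the EF21-P form of \cite{GTR}, with a Lyapunov argument in the style of \cite{SK}. The main new steps are a window inequality in which only the motion of the network average matters (Lemma~\ref{lem:window}) and the network constructions behind the lower bound.

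Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:main} states the results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:ex} evaluates the bounds in an example, and Section~\ref{sec:end} concludes.

\section{Problem formulation}\label{sec:problem}

\subsection{Basic notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $1_n$ for the all-ones vector, and $\otimes$ for the Kronecker product. The symbols $\col$ and $\diag$ form stacked vectors and block-diagonal matrices. Symmetric matrices are compared as quadratic forms. In a product of time-indexed matrices, later times stand on the left. A \emph{random sign} equals $1$ or $-1$ with probability $1/2$ each.

\subsection{Communication topology}
There are $n\ge2$ sensors. The weight matrix $\mathcal A=[a_{ij}]$ is symmetric and stochastic, and distinct sensors $i,j$ are neighbors when $a_{ij}>0$. The Laplacian $\mathcal L=I-\mathcal A$ has eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_n\le2$. For a consensus weight $\nu>0$, put
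\[
\kappa=\nu\lambda_2,\qquad g=1+\nu\lambda_n .
\]

\subsection{Observation model}
At time $k\ge0$, sensor $i$ observes a regressor $x_{k,i}\in\R^m$ and a scalar $y_{k,i}$, where
\[
y_{k,i}=x_{k,i}^\top\xi_k+d_{k,i},\qquad \xi_{k+1}=\xi_k+\gamma\omega_{k+1}.
\]
The parameter $\xi_k$ is unknown, $d_{k,i}$ is noise, and $\gamma\ge0$ is the variation rate. All initial values are square integrable.

\section{Compressed-communication distributed LMS algorithms}\label{sec:alg}

\subsection{Compression operators}
Each call of a compressor uses fresh randomness, independent of the other calls and of everything generated before it.

\begin{assumption}\label{a1}
There is $\rho\ge0$ such that $\E Q(x)=x$ and $\E\|Q(x)-x\|^2\le\rho\|x\|^2$ for all $x\in\R^m$.
\end{assumption}

We also call a compressor $C$ \emph{$\alpha$-contractive}, with $0<\alpha\le1$, if $\E\|C(x)-x\|^2\le(1-\alpha)\|x\|^2$ for all $x$. Such a compressor may be biased or deterministic. For example, keeping the $s$ entries of largest magnitude gives $\alpha=s/m$. Under Assumption~\ref{a1}, $C=Q/(1+\rho)$ is contractive with $\alpha=1/(1+\rho)$.

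\subsection{Algorithm design}
Sensor $i$ keeps an estimate $\hat\xi_{k,i}$ and an auxiliary state $q_{k,i}$, with $q_{0,i}=0$. It transmits only a compressed version of $\delta_{k,i}=\hat\xi_{k,i}-q_{k,i}$, from which its neighbors reconstruct $q_{k+1,i}$. Define the local correction
\[
\Delta_{k,i}=\frac{x_{k,i}}{1+\|x_{k,i}\|^2}\big(y_{k,i}-x_{k,i}^\top q_{k+1,i}\big)-\nu\sum_{l}a_{li}(q_{k+1,i}-q_{k+1,l}).
\]
The CC-DLMS algorithm of \cite{GCW}, with $\mu,\zeta>0$ and effective step $\eta=\zeta\mu$, is
\begin{equation}\label{cc}
q_{k+1,i}=q_{k,i}+\zeta Q(\delta_{k,i}),\qquad \hat\xi_{k+1,i}=q_{k+1,i}+\mu\Delta_{k,i}.
\end{equation}
For $\rho=0$ and $\zeta=1$ this is uncompressed consensus LMS. The error-feedback version, with step $\eta>0$, adds the correction to the previous estimate instead:
\begin{equation}\label{ef}
q_{k+1,i}=q_{k,i}+C(\delta_{k,i}),\qquad \hat\xi_{k+1,i}=\hat\xi_{k,i}+\eta\Delta_{k,i}.
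\end{equation}
With $C=Q/(1+\rho)$, the two algorithms use the same memory and the same message format.

\subsection{Recursive tracking error}
With $i$ running over the sensors, set
\begin{gather*}
\tq_k=\col\{q_{k+1,i}-\xi_k\},\quad \tX_k=\col\{\hat\xi_{k,i}-\xi_k\},\quad \delta_k=\col\{\delta_{k,i}\},\quad D_k=\col\{d_{k,i}\},\\
L_k=\diag\Big\{\frac{x_{k,i}}{1+\|x_{k,i}\|^2}\Big\},\qquad
F_k=\diag\Big\{\frac{x_{k,i}x_{k,i}^\top}{1+\|x_{k,i}\|^2}\Big\},\qquad \Omega_k=1_n\otimes\omega_k,\\
\mathscr L=\mathcal L\otimes I_m,\qquad G_k=F_k+\nu\mathscr L,\qquad J=n^{-1}1_n1_n^\top\otimes I_m .
\end{gather*}
Then $\|L_k\|\le1/2$, $0\le F_k\le I$, $0\le G_k\le gI$ and $JG_k=JF_k$. For algorithm \eqref{cc}, let $e_k=\col\{Q(\delta_{k,i})-\delta_{k,i}\}$. Substituting the observation model gives
\begin{align}
\delta_{k+1}&=-\mu G_k\tq_k+\mu L_kD_k,\label{delta}\\
\tq_{k+1}&=(I-\eta G_k)\tq_k+\eta L_kD_k+\zeta e_{k+1}-\gamma\Omega_{k+1},\label{qrec}\\
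\tX_{k+1}&=(I-\mu G_k)\tq_k+\mu L_kD_k-\gamma\Omega_{k+1}.\label{xrec}
\end{align}

\section{Stability and worst-case analysis}\label{sec:main}

Let $\F_k$ be generated by the initial values and by $x_{j,i},q_{j+1,i},d_{j-1,i},\omega_j$ for $j\le k$ and all $i$. Assumptions~\ref{a1}--\ref{a4} are those of \cite{GCW}, with time counted from zero.

\begin{assumption}\label{a2}
The graph is connected, so that $\kappa>0$.
\end{assumption}

\begin{assumption}[Cooperative excitation]\label{a3}
There are an integer $h\ge1$ and $\beta\in(0,1)$ such that, for all $t\ge0$,
\[
\E\Big[\frac1{n(h+1)}\sum_{i=1}^n\sum_{k=t+1}^{t+h}\frac{x_{k,i}x_{k,i}^\top}{1+\|x_{k,i}\|^2}\,\Big|\,\F_t\Big]\ge\beta I_m\quad\text{a.s.}
\]
\end{assumption}

\begin{assumption}\label{a4}
For all $k$ and $i$, the variables $d_{k,i}$, $\omega_{k+1}$ and $d_{k,i}\omega_{k+1}$ have zero conditional mean given $\F_k$. Moreover, $\E\|D_k\|^2\le c_d$ and $\E\|\Omega_{k+1}\|^2\le c_\omega$.
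\end{assumption}

We use the constants
\[
\Lambda=\frac{\kappa\beta}{1+\kappa},\quad
T=\frac{1+\kappa\eta h(\eta h+5)}{\eta\Lambda},\quad
\theta=2-\eta(1+\rho)g,\quad
\sigma_r^2=\frac{\eta^2(1+r)c_d}4+\gamma^2c_\omega\ \ (r\ge0).
\]
Note that $\Lambda\le\min\{1,\kappa\}$. Window averages are written $\av{V_k}=\frac1{h+1}\sum_{k=t}^{t+h}V_k$.

\begin{lemma}\label{lem:hilbert}
Let $F$ be a self-adjoint operator on a real Hilbert space with $0\le F\le I$. If $v\perp r$ and $(v,Fv)\ge\beta\|v\|^2$, then $w=v+r$ satisfies
\[
\Lambda\|w\|^2\le(w,Fw)+\kappa\|r\|^2 .
\]
\end{lemma}

\begin{proof}
The case $v=0$ follows from $\Lambda\le\kappa$. Otherwise let $b=(v,Fv)/\|v\|^2\in[\beta,1]$ and $A=(w,Fw)$. Since $F^2\le F$, we have $\|Fv-bv\|^2\le b(1-b)\|v\|^2$. Hence
\[
b\|v\|^2=(Fv,w)-(Fv-bv,r)\le\sqrt b\,\|v\|\big(\sqrt A+\sqrt{1-b}\,\|r\|\big).
\]
By the Cauchy--Schwarz inequality, $b\|v\|^2\le(1+\kappa^{-1})\big(A+\kappa(1-b)\|r\|^2\big)$. Adding $b\|r\|^2\le(1+\kappa)b\|r\|^2$ gives $b\|w\|^2\le(1+\kappa^{-1})(A+\kappa\|r\|^2)$.
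\end{proof}

The next lemma separates the effect of the window from that of the network. Every term involving $h$ on its right side carries a factor $\kappa$, which cancels the factor $\kappa$ in $\Lambda$.

\begin{lemma}\label{lem:window}
Let Assumptions~\ref{a2} and~\ref{a3} hold. Let $w_k,z_k\in\R^{mn}$ be adapted and square integrable, and put $A_k=\E[z_k^\top G_kz_k]$. Suppose that, for constants $\varrho,\sigma\ge0$,
\[
w_{k+1}=w_k-\eta G_kz_k+M_{k+1},\qquad \E[M_{k+1}|\F_k]=0,\qquad \E\|M_{k+1}\|^2\le\varrho A_k+\sigma^2 .
\]
Then, for every $t\ge0$,
\[
\Lambda\av{\E\|w_k\|^2}\le\av{\E[w_k^\top G_kw_k]}+\kappa h\big[\eta^2(h+1)+2\varrho\big]\av{A_k}+\kappa h\sigma^2 .
\]
\end{lemma}

\begin{proof}
Consider the Hilbert space of square-integrable sequences indexed by $t,\dots,t+h$, with inner product $(w,w')=\av{\E[w_k^\top w'_k]}$. Let $F$ multiply the $k$th entry by $F_k$. Let $\mathcal C$ be the closed subspace of sequences whose entries all equal $1_n\otimes u$ for a single $\F_t$-measurable $u$. Conditioning on $\F_t$ and using Assumption~\ref{a3} and $F_t\ge0$ gives $(v,Fv)\ge\beta\|v\|^2$ for $v\in\mathcal C$.

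Let $v$ be the orthogonal projection of $w$ on $\mathcal C$, and let $r=w-v$. The constant sequence $Jw_t$ belongs to $\mathcal C$, so
\[
\|r\|^2\le\av{\E\|w_k-Jw_t\|^2}=\av{\E\|(I-J)w_k\|^2}+\av{\E\|J(w_k-w_t)\|^2}.
\]
Since $\kappa(I-J)\le\nu\mathscr L$, Lemma~\ref{lem:hilbert} yields
\begin{equation}\label{poincare}
\Lambda\av{\E\|w_k\|^2}\le\av{\E[w_k^\top G_kw_k]}+\kappa\av{\E\|J(w_k-w_t)\|^2}.
\end{equation}
Now $\|JG_kz_k\|^2=\|JF_kz_k\|^2\le z_k^\top G_kz_k$, and the $M_k$ are orthogonal in $L^2$. Thus, for $1\le s\le h$,
\begin{align*}
\E\|J(w_{t+s}-w_t)\|^2&\le2\eta^2s\sum_{k=t}^{t+s-1}A_k+2\sum_{k=t}^{t+s-1}(\varrho A_k+\sigma^2)\\
&\le2(\eta^2s+\varrho)(h+1)\av{A_k}+2s\sigma^2 .
\end{align*}
Sum over $s$, divide by $h+1$, and substitute in \eqref{poincare}.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $V_k,B_k\ge0$ and $\tau>0$ satisfy, for all $k,t\ge0$,
\[
V_{k+1}\le V_k-B_k+\sigma^2,\qquad \av{V_k}\le\tau\av{B_k}+(\kappa h/\Lambda)\sigma^2 .
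\]
If $\tau_*\ge\tau+\kappa h/\Lambda+(h+2)/2$, then
\[
V_k\le\tau_*\sigma^2+\big(1+(h+1)/\tau_*\big)^{-\lfloor k/(h+1)\rfloor}V_0 .
\]
\end{lemma}

\begin{proof}
Put $H=h+1$. The first hypothesis gives $V_{t+H}\le\av{V_k}+(h+2)\sigma^2/2$ and $\av{B_k}\le(V_t-V_{t+H})/H+\sigma^2$. Hence $V_{t+H}\le(\tau/H)(V_t-V_{t+H})+\tau_*\sigma^2$, that is,
\[
V_{t+H}-\tau_*\sigma^2\le\frac{\tau}{\tau+H}\,(V_t-\tau_*\sigma^2).
\]
For $0\le t\le h$ we have $V_t-\tau_*\sigma^2\le V_0$, because $\tau_*\ge h$. Iterate, and use $\tau\le\tau_*$.
\end{proof}

We first bound the auxiliary error, and then the tracking error.

\begin{theorem}\label{thm:q}
Consider CC-DLMS \eqref{cc} under Assumptions~\ref{a1}--\ref{a4}. If $\eta(1+\rho)g<2$, then for all $k\ge0$,
\[
\E\|\tq_k\|^2\le\frac{\sigma_\rho^2T}{\theta}+\Big(1+\frac{(h+1)\theta}{T}\Big)^{-\lfloor k/(h+1)\rfloor}\E\|\tq_0\|^2 .
\]
In particular, $\limsup_{k\to\infty}\E\|\tq_k\|^2$ is at most \eqref{new}.
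\end{theorem}

\begin{theorem}\label{thm:xi}
Under the conditions of Theorem~\ref{thm:q}, if $\mu g\le2$, then
\[
\limsup_{k\to\infty}\E\|\tX_k\|^2\le\frac{\sigma_\rho^2T}{\theta}+\frac{\mu^2c_d}4+\gamma^2c_\omega .
\]
\end{theorem}

Both theorems are proved in Subsection~\ref{pf:upper}.

\begin{remark}[Comparison with \cite{GCW}]
The step-size conditions of \cite{GCW} imply $\mu g\le1$. Therefore $\theta\ge2-\zeta(1+\rho)>0$, $\kappa\eta\le\zeta$ and $\eta<2$, which give $\kappa\eta h(\eta h+5)\le4\zeta h(h+1)$. It follows that $T/\theta\le T_0/2$, so Theorems~\ref{thm:q} and~\ref{thm:xi} imply Theorems 1 and 2 of \cite{GCW}.

The gain cannot be recovered by retuning \eqref{old}. Every tuning allowed there has $T_0\ge8h^2/(\kappa\beta)$. In contrast, if $h\sqrt\kappa\ge(1+\rho)g$, the choice $\eta=1/(h\sqrt\kappa)$ gives
\[
\frac T\theta\le(1+\kappa)(2+5\sqrt\kappa)\,\frac{h}{\beta\sqrt\kappa}.
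\]
\end{remark}

\begin{remark}[The step-size condition]\label{rem:step}
The proofs of Theorems~\ref{thm:q} and~\ref{thm:xi} do not use independence between simultaneous calls of $Q$. They therefore also cover sensors that share their randomness. In that class, the constant $2$ in $\eta(1+\rho)g<2$ cannot be increased on any graph.

To see this, take $m=1$, no disturbances, and constant regressors with $F_k=fI$, where $f<1$ is close to one. Let $Q(x)=(1+\sqrt\rho\,s)x$ with a random sign $s$. With $G=fI+\nu\mathcal L$,
\[
\E\|\tq_{k+1}\|^2=\E\big[\tq_k^\top\big(I-2\eta G+\eta^2(1+\rho)G^2\big)\tq_k\big].
\]
If the signs are shared, an error along a top eigenvector of $G$ stays on that line, and it diverges in mean square when $\eta(1+\rho)g>2$. If the signs are independent, the same identity gives divergence when $\eta(1+\rho)>2$. In that case the condition is necessary up to the factor $g$, which is at most $3$ for $\nu\le1$.
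\end{remark}

We turn to lower bounds. Fix the graph and all numerical parameters. Let $W_q$ and $W_\xi$ be the suprema of $\limsup_k\E\|\tq_k\|^2$ and $\limsup_k\E\|\tX_k\|^2$ for CC-DLMS, over all compressors and data satisfying Assumptions~\ref{a1}, \ref{a3} and~\ref{a4}. Here the calls of $Q$ are independent, as in \cite{GCW}. Choose $\phi\in\R^n$ with $\mathcal L\phi=\lambda_2\phi$ and $\|\phi\|^2=n$, and put
\[
\bb=\frac{h+1}{h}\,\beta,\qquad \bar m=m+\max_i\phi_i^2 .
\]

\begin{theorem}\label{thm:low}
Let Assumption~\ref{a2} hold, and let $m\ge2$, $\nu\le1$, $\theta>0$, $\eta g\le1$, $\mu g\le2$ and $\bar m\bb\le1/20$.
\begin{enumerate}
\item[(i)] There is an absolute constant $c>0$ such that
\[
W_q\ge c\,\sigma_\rho^2T,\qquad W_\xi\ge c\,\sigma_\rho^2T+\frac{\mu^2c_d}4+\gamma^2c_\omega .
\]
\item[(ii)] The following explicit bound holds:
\[
\min\{W_q,W_\xi\}\ge\big[1-(\bar m+8)\bb\big]\,\frac{1+\kappa}{2\eta\kappa\bb}\;\sigma_{\rho/n}^2 .
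\]
If shared randomness is allowed, $\sigma_{\rho/n}^2$ can be replaced by $\sigma_\rho^2$.
\end{enumerate}
\end{theorem}

The proof is given in Subsection~\ref{pf:low}.

\begin{remark}[Sharpness]\label{rem:sharp}
Under the conditions of Theorem~\ref{thm:low} and with $\theta\ge1$, part (i) shows that Theorems~\ref{thm:q} and~\ref{thm:xi} are optimal up to an absolute constant, simultaneously in all parameters.

Taking traces in Assumption~\ref{a3} shows that $m\bb<1$ always holds. Also, $\bar m\le m+n$ on every graph, and one can take $\bar m\le m+2$ on uniformly weighted rings, hypercubes and complete graphs. On these graphs the condition $\bar m\bb\le1/20$ covers all excitation levels up to a constant fraction of the largest possible one.

Part (ii) identifies the leading constant. By the tower property, Assumption~\ref{a3} also holds with window $Nh$ and level $Nh\bb/(Nh+1)$, for every integer $N\ge1$. Apply Theorem~\ref{thm:q} with this window, and let $\eta\to0$ and then $N\to\infty$. This gives
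\[
W_q\le(1+o(1))\,\frac{1+\kappa}{2\eta\kappa\bb}\,\sigma_\rho^2\qquad(\eta\to0).
\]
If $c_d=0$, or $\rho=0$, or shared randomness is allowed, this agrees with part (ii) up to the factor $1-(\bar m+8)\bb$, which tends to one as $\beta\to0$.
\end{remark}

By Theorem~\ref{thm:low}, no analysis of CC-DLMS under these assumptions can remove the factor $1+\rho$. Algorithm \eqref{ef} avoids it.

\begin{theorem}\label{thm:ef}
Consider algorithm \eqref{ef} with an $\alpha$-contractive compressor, under Assumptions~\ref{a2}--\ref{a4}. If $\eta g\le\alpha/16$, then
\[
\limsup_{k\to\infty}\E\|\tX_k\|^2\le\Big(1+20\sqrt{\eta g/\alpha}\Big)\frac{\sigma_0^2T}{2}.
\]
\end{theorem}

The proof is given in Subsection~\ref{pf:ef}.

\begin{remark}
Let $c_d,c_\omega>0$, and use \eqref{ef} with $C=Q/(1+\rho)$ and $\eta=2\gamma\sqrt{c_\omega/c_d}$. As $\gamma\to0$, its limiting error is at most $(1+o(1))\gamma\sqrt{c_dc_\omega}/(2\Lambda)$. For CC-DLMS, every tuning covered by Theorem~\ref{thm:low} has
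\[
W_\xi\ge\frac{c\,\sigma_\rho^2}{\eta\Lambda}\ge c\,\sqrt{1+\rho}\;\frac{\gamma\sqrt{c_dc_\omega}}{\Lambda}.
\]
Thus, for slowly varying parameters and large $\rho$, error feedback improves the tuned worst-case error by a factor of order at least $\sqrt{1+\rho}$, with no extra communication.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorems~\ref{thm:q} and~\ref{thm:xi}}\label{pf:upper}
All iterates are square integrable, by induction. Put $V_k=\E\|\tq_k\|^2$, $A_k=\E[\tq_k^\top G_k\tq_k]$ and
\[
M_{k+1}=\eta L_kD_k+\zeta e_{k+1}-\gamma\Omega_{k+1}.
\]
Given $\F_k$, $D_k$ and $\omega_{k+1}$, the error $e_{k+1}$ has mean zero and second moment at most $\rho\|\delta_{k+1}\|^2$. Together with Assumption~\ref{a4}, this shows that the three terms of $M_{k+1}$ are orthogonal in $L^2$ and have zero mean given $\F_k$. By \eqref{delta} and $G_k^2\le gG_k$, we have $\E\|\delta_{k+1}\|^2\le\mu^2(gA_k+c_d/4)$. Therefore
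\[
\E\|M_{k+1}\|^2\le\rho\eta^2gA_k+\sigma_\rho^2,
\]
and \eqref{qrec} gives
\[
V_{k+1}\le V_k-2\eta A_k+\eta^2(1+\rho)gA_k+\sigma_\rho^2=V_k-\eta\theta A_k+\sigma_\rho^2 .
\]

Apply Lemma~\ref{lem:window} with $w_k=z_k=\tq_k$ and $\varrho=\rho\eta^2g$. It shows that the hypotheses of Lemma~\ref{lem:scalar} hold with $\sigma=\sigma_\rho$, $B_k=\eta\theta A_k$ and
\[
\tau=\frac{1+\kappa\eta^2h(h+1+2\rho g)}{\eta\theta\Lambda}.
\]
Since $\Lambda\le\kappa$ and $\eta\rho g=2-\theta-\eta g\le2-\theta-\eta$,
\begin{align*}
\eta\theta\Lambda\Big(\tau+\frac{\kappa h}{\Lambda}+\frac{h+2}2\Big)
&\le1+\kappa\eta\Big[h(\eta h+\eta+2\eta\rho g+\theta)+\frac{\theta(h+2)}2\Big]\\
&\le1+\kappa\eta\big[h(\eta h+4)+\theta(1-h/2)\big]\le1+\kappa\eta h(\eta h+5).
\end{align*}
The last step uses $\theta\le2$ and $h\ge1$. We may therefore take $\tau_*=T/\theta$, which proves Theorem~\ref{thm:q}.

The three terms on the right of \eqref{xrec} are orthogonal in $L^2$, and $\|I-\mu G_k\|\le1$ when $\mu g\le2$. Hence $\E\|\tX_{k+1}\|^2\le V_k+\mu^2c_d/4+\gamma^2c_\omega$, which proves Theorem~\ref{thm:xi}.\qed

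\subsection{Proof of Theorem~\ref{thm:low}}\label{pf:low}
We construct two mean dynamics with a slow direction, one due to the network and one due to the window. We then feed the disturbances into that direction.

\medskip\noindent\emph{Step 1: two designs.}
A design consists of matrices $P_i\ge0$ of trace less than one, an orthogonal matrix $O$, and a unit vector $u_0\in\R^m$. Put
\begin{gather*}
P_{k,i}=O^kP_iO^{-k},\qquad \bG_k=\diag\{P_{k,i}\}+\nu\mathscr L,\\
u_k=O^ku_0,\qquad U_k=n^{-1/2}1_n\otimes u_k,\qquad \mathcal O=I_n\otimes O .
\end{gather*}
Then $\bG_k=\mathcal O^k\bG_0\mathcal O^{-k}$ and $U_k=\mathcal O^kU_0$. For $v\in\R^{mn}$, let $v_0=v$ and $v_{l+1}=(I-\eta\bG_l)v_l$. Each design below satisfies, for all $t$ and $v$,
\begin{equation}\label{design}
\frac1{nh}\sum_{i=1}^n\sum_{k=t+1}^{t+h}P_{k,i}\ge bI,\qquad \sum_{l\ge0}\|v_l\|^2\ge S\,(p^\top v)^2,
\end{equation}
with some $b>\bb$, some $S>0$, and a vector $p$ such that $p^\top U_0=1$ and $\|p\|\le\sqrt2$.

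\emph{Design A.} Choose $f\ge b>\bb$ with $f+(\bar m-2)b<1$. Take $O=I$, $u_0=(1,0,\dots,0)^\top$ and
\[
P_i=\diag\{\chi_i\chi_i^\top,\ bI_{m-2}\},\qquad \chi_i=(\sqrt b\,\phi_i,\ -\sqrt f)^\top .
\]
The traces are at most $f+(\bar m-2)b$. Since $\sum_i\phi_i=0$, we have $n^{-1}\sum_iP_i=\diag\{b,f,b,\dots,b\}\ge bI$. In particular $\bG_0>0$, because the graph is connected. Let $p$ have blocks $n^{-1/2}(1,a\phi_i,0,\dots,0)^\top$, where $a=\sqrt{bf}/(f+\kappa)\le1$. Then
\[
p^\top\bG_0p=(\sqrt b-a\sqrt f)^2+\kappa a^2=\frac{\kappa b}{f+\kappa}.
\]
Since $0<\eta\bG_0\le I$, the Cauchy--Schwarz inequality gives
\[
\sum_{l\ge0}\|v_l\|^2=v^\top\big[I-(I-\eta\bG_0)^2\big]^{-1}v\ge\frac{v^\top\bG_0^{-1}v}{2\eta}\ge\frac{(p^\top v)^2}{2\eta\,p^\top\bG_0p}.
\]
Thus \eqref{design} holds with $S=S_A:=(f+\kappa)/(2\eta\kappa b)$.

\emph{Design B, for $\eta h\ge4$.} Here $h\ge4$, since $\eta\le1$. Also $\bb\le1/60$, since $\bar m\ge3$. Let $\psi=7\bb^{1/2}/h$, so that $h\psi\le1$ and $\psi\le\eta/4$. Let $O$ rotate the first two coordinates by the angle $\psi$ and fix the others. Take $P_i=\diag\{0,\frac12,2\bb I_{m-2}\}$ for all $i$.

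On the rotation plane, $2\sum_{k=t+1}^{t+h}P_{k,i}$ has trace $h$. By the Cauchy--Binet formula and $\sin^2x\ge2x^2/3$ on $[0,1]$, its determinant is
\[
\sum_{1\le j<k\le h}\sin^2\big((k-j)\psi\big)\ge\frac23\,\psi^2\,\frac{h^2(h^2-1)}{12}\ge\frac{\psi^2h^4}{24}.
\]
Its smaller eigenvalue is therefore at least $\psi^2h^3/24$. This gives the first part of \eqref{design} with $b=49\bb/48$.

Put $a=\eta/2$. On the same plane, $O^{-1}(I-\eta P_1)$ has trace $(2-a)\cos\psi$ and determinant $1-a$. Its characteristic polynomial at $1-x$ equals
\[
-x(a-x)+(2-a)(1-\cos\psi)(1-x).
\]
This is positive at $x=0$. At $x=2\psi^2/a\le a/2$ it is at most $-\psi^2+\psi^2=0$. Hence there is an eigenvalue $1-x_*$ with $0<x_*\le4\psi^2/\eta$. Let $u_0$ be a corresponding unit left eigenvector in the plane, and let $p=U_0$. Since $\mathscr LU_l=0$, we have $U_{l+1}^\top(I-\eta\bG_l)=(1-x_*)U_l^\top$. Therefore $\|v_l\|\ge(1-x_*)^l|p^\top v|$ and $\sum_l\|v_l\|^2\ge(p^\top v)^2/(2x_*)$. Thus \eqref{design} holds with $S=S_B:=\eta h^2/(392\bb)$.

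\smallskip
To treat both errors at once, fix $\mu'\in\{0,\mu\}$ and define
\[
\mathcal E(v)=\sum_{l\ge0}\|(I-\mu'\bG_l)v_l\|^2 .
\]
From $\eta\bG_l\le I$ we get $\|v_{l+1}\|^2\le\|v_l\|^2-\eta v_l^\top\bG_lv_l$, so $\sum_lv_l^\top\bG_lv_l\le\|v\|^2/\eta$. Since $\mu'\le2$, both designs satisfy
\begin{equation}\label{energy}
\mathcal E(v)\ge S(p^\top v)^2-4\|v\|^2/\eta .
\end{equation}

\medskip\noindent\emph{Step 2: admissible data.}
Every $P\ge0$ with trace $r\in(0,1)$ equals $\E[xx^\top/(1+\|x\|^2)]$ for some bounded random vector $x$. Indeed, pick a vector from an orthonormal eigenbasis with probability proportional to its eigenvalue, and multiply it by $\sqrt{r/(1-r)}$. We say that such an $x$ \emph{realizes} $P$.

Fix a design and $0<\varepsilon\le1-\bb/b$. Let $\pi_k$ be Bernoulli variables of mean $\varepsilon$, and let $s_k',s_k'',s_{k,i}$ be random signs, all mutually independent. We call time $k$ a \emph{pulse} if $\pi_k=1$.
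\begin{itemize}
\item At a pulse, set $x_{k,i}=u_{k+1}$ and $d_{k,i}=s_k'\sqrt{c_d/(n\varepsilon)}$ for all $i$.
\item At any other time, set $d_{k,i}=0$ and draw $x_{k,i}$ afresh so that it realizes $P_{k,i}$.
\item At all times, set $\omega_{k+1}=s_k''\sqrt{c_\omega/n}\,u_{k+1}$ and $Q(\delta_{k+1,i})=(1+\sqrt\rho\,s_{k,i})\delta_{k+1,i}$.
\end{itemize}
All initial values are zero. Assumptions~\ref{a1} and~\ref{a4} hold by construction. Assumption~\ref{a3} follows from \eqref{design}, because $\E[F_k|\F_t]\ge(1-\varepsilon)\diag\{P_{k,i}\}$ for $k>t$.

Let $\Gamma_k=\diag\{(1+\sqrt\rho\,s_{k,i})I_m\}$. Equation \eqref{qrec} becomes
\[
\tq_{k+1}=(I-\eta\Gamma_kG_k)\tq_k+s_k'\pi_k\,\eta\sqrt{c_d/(4\varepsilon)}\;\Gamma_kU_{k+1}-s_k''\gamma\sqrt{c_\omega}\,U_{k+1}.
\]
For $j<k$, put
\[
\Psi_{k,j}=(I-\mu'G_k)\prod_{r=j+1}^{k-1}(I-\eta\Gamma_rG_r),\qquad
\bar\Psi_{k,j}=(I-\mu'\bG_k)\prod_{r=j+1}^{k-1}(I-\eta\bG_r).
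\]
The signs $s_j',s_j''$ are independent of the whole process $(\pi_r,\Gamma_r,G_r)_r$. All cross terms therefore vanish, and
\begin{equation}\label{expand}
\E\|(I-\mu'G_k)\tq_k\|^2=\sum_{j<k}\Big\{\frac{\eta^2c_d}4\E\big[\|\Psi_{k,j}\Gamma_jU_{j+1}\|^2\,\big|\,\pi_j=1\big]+\gamma^2c_\omega\E\|\Psi_{k,j}U_{j+1}\|^2\Big\}.
\end{equation}
Write $W=W_q$ if $\mu'=0$, and $W=W_\xi-\mu^2c_d/4-\gamma^2c_\omega$ if $\mu'=\mu$. By \eqref{xrec}, in both cases $W$ is at least the upper limit of \eqref{expand}.

Restrict the $j$th term to the event that there is no pulse at times $j+1,\dots,k$, which has probability $(1-\varepsilon)^{k-j}$. Given this event, $\pi_j$ and $\Gamma_j$, the factors of $\Psi_{k,j}$ are independent and its mean is $\bar\Psi_{k,j}$. Next, split $U=U_{j+1}$ as $\sum_iU^{(i)}$, where $U^{(i)}$ is supported on block $i$. For any deterministic matrix $\Psi$,
\begin{equation}\label{spread}
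\E\|\Psi\Gamma_jU\|^2=\|\Psi U\|^2+\rho\sum_i\|\Psi U^{(i)}\|^2\ge(1+\rho/n)\|\Psi U\|^2 .
\end{equation}
By Jensen's inequality, \eqref{expand} is thus at least $\sigma_{\rho/n}^2\sum_{j<k}(1-\varepsilon)^{k-j}\|\bar\Psi_{k,j}U_{j+1}\|^2$. Conjugation by $\mathcal O^{j+1}$ shows that $\|\bar\Psi_{k,j}U_{j+1}\|^2$ is the term $l=k-j-1$ of $\mathcal E(U_0)$. Let $k\to\infty$ and then $\varepsilon\downarrow0$. Monotone convergence gives
\begin{equation}\label{basic}
W\ge\sigma_{\rho/n}^2\,\mathcal E(U_0).
\end{equation}
If the sensors share one sign $s_{k,i}=s_k$, the left side of \eqref{spread} equals $(1+\rho)\|\Psi U\|^2$, and \eqref{basic} holds with $\sigma_\rho^2$.

\medskip\noindent\emph{Step 3: proof of (ii).}
Use Design A with $f=1-\bar m\bb$, and let $b\downarrow\bb$. The conditions on $f$ and $b$ hold once $b$ is close to $\bb$. The lower bound \eqref{energy} for $\mathcal E(U_0)$ tends to
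\[
\frac{1+\kappa-\bar m\bb}{2\eta\kappa\bb}-\frac4\eta\ \ge\ \big[1-(\bar m+8)\bb\big]\frac{1+\kappa}{2\eta\kappa\bb}.
\]
Now (ii) follows from \eqref{basic}.

\medskip\noindent\emph{Step 4: proof of (i) for bounded $\rho$.}
In Design A take $f=1/2$ and $b=2\bb$. Since $\kappa\le2$ and $\bb\le1/60$,
\[
S_A=\frac{1+2\kappa}{8\eta\kappa\bb}\ge\frac5{16\eta\bb}\ge\frac{16}\eta .
\]
If $\eta h^2/(392\bb)>S_A$, then $\eta h>4$ and we use Design B. Otherwise we use Design A. In both cases $S=\max\{S_A,\eta h^2/(392\bb)\}$, and all $P_i$ have trace at most $3/5$. Using $\bb\le2\beta$, $\kappa\le2$ and $2h\le(\kappa\eta)^{-1}+\kappa\eta h^2$, we get
\begin{equation}\label{ST}
T=\frac{1+\kappa}\beta\Big(\frac1{\kappa\eta}+\eta h^2+5h\Big)\le\frac6\bb\Big(\frac{7}{2\kappa\eta}+6\eta h^2\Big)\le15000\,S .
\end{equation}
Moreover, by \eqref{energy} and $4/\eta\le S/4$,
\begin{equation}\label{near}
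\|v-U_0\|\le\tfrac18\quad\Longrightarrow\quad\mathcal E(v)\ge\Big[\big(1-\tfrac{\sqrt2}8\big)^2-\tfrac14\big(\tfrac98\big)^2\Big]S\ge\frac S3 .
\end{equation}
Hence \eqref{basic} gives $W\ge\sigma_0^2S/3$. As $\sigma_\rho^2\le(1+\rho)\sigma_0^2$, this proves (i) for $\rho\le10^{12}$.

\medskip\noindent\emph{Step 5: proof of (i) for large $\rho$.}
The loss of $1/n$ in \eqref{spread} comes from cancellation between independent compression errors. We prevent this cancellation by letting the regressors damp the errors of one sign only. Let $\rho>10^{12}$. Then $\eta<2/\rho$, so there is an integer $N\ge1$ with $\vartheta:=\eta N\in[10^{-3},2\cdot10^{-3}]$.

Keep the design of Step 4 and modify the data as follows. If $r$ is not a pulse, and the latest earlier pulse $j$ satisfies $r-j\le N$, let $x_{r,i}$ realize
\[
P_{r,i}+K_{j,i},\qquad K_{j,i}=\tfrac18(1-s_{j,i})\,u_{j+1}u_{j+1}^\top\ge0 .
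\]
The trace is at most $3/5+1/4<1$. The rule uses only past variables and only adds excitation, so all assumptions remain valid. It does not involve $s'$ or $s''$, so \eqref{expand} also remains valid.

Put $K_j=\diag\{K_{j,i}\}$ and $X_j=n^{-1/2}\col\{s_{j,i}u_{j+1}\}$, so that $\Gamma_jU_{j+1}=U_{j+1}+\sqrt\rho\,X_j$. Let $k>j+N$, and condition on a pulse at $j$ and none at $j+1,\dots,k$. Averaging first with the signs $s_{j,i}$ fixed, and then over these signs, shows that $\Psi_{k,j}\Gamma_jU_{j+1}$ has conditional mean $\bar\Psi_{k,j+N}Z_j$, where
\[
Z_j=\E\big[\Pi_j(U_{j+1}+\sqrt\rho\,X_j)\big],\qquad \Pi_j=\prod_{r=j+1}^{j+N}\big(I-\eta(\bG_r+K_j)\big).
\]
We have $0\le\bG_r+K_j\le gI$, $\eta g\le1$ and $g\le3$. The factors of $\Pi_j$ are therefore contractions, and telescoping twice gives
\[
\Big\|\Pi_j-I+\eta\sum_{r=j+1}^{j+N}(\bG_r+K_j)\Big\|\le\eta^2g^2\,\frac{N(N-1)}2\le\frac92\vartheta^2 .
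\]
Also $\|X_j\|=1$, $\E X_j=0$ and $\E[K_jX_j]=-U_{j+1}/8$. Consequently
\[
\Big\|Z_j-\frac{\sqrt\rho\,\vartheta}8U_{j+1}\Big\|\le1+\frac92\sqrt\rho\,\vartheta^2 .
\]
By conjugation with $\mathcal O$, we can write $Z_j=(\sqrt\rho\,\vartheta/8)\,\mathcal O^{j+N+1}v$ with $v$ independent of $j$. The distance $\|U_{j+N+1}-U_{j+1}\|$ is zero in Design A and at most $N\psi\le\vartheta/4$ in Design B. Hence
\[
\|v-U_0\|\le\frac8{\sqrt\rho\,\vartheta}+36\vartheta+\frac\vartheta4<\frac18 .
\]
Apply Jensen's inequality to the noise terms of \eqref{expand} with $j<k-N$. Let $k\to\infty$ and then $\varepsilon\downarrow0$, as in Step 2. With \eqref{near}, this gives
\[
W\ge\frac{\eta^2c_d}4\cdot\frac{\rho\vartheta^2}{64}\,\mathcal E(v)\ge\frac{\eta^2\rho c_d}4\cdot\frac{10^{-6}}{192}\,S .
\]
Average this with the bound $W\ge\sigma_0^2S/3$ of Step 4. Since $\sigma_\rho^2=\sigma_0^2+\eta^2\rho c_d/4$, part (i) follows from \eqref{ST}.\qed

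\subsection{Proof of Theorem~\ref{thm:ef}}\label{pf:ef}
Let $r_k=\tX_k-\tq_k=\col\{\delta_{k,i}-C(\delta_{k,i})\}$ be the compression residual, which is $\F_k$-measurable. Algorithm \eqref{ef} gives
\begin{align*}
\tX_{k+1}&=\tX_k-\eta G_k\tq_k+\eta L_kD_k-\gamma\Omega_{k+1},\\
\delta_{k+1}&=r_k-\eta G_k\tq_k+\eta L_kD_k .
\end{align*}
Put $Y_k=\E\|\tX_k\|^2$, $R_k=\E\|r_k\|^2$, $A_k=\E[\tq_k^\top G_k\tq_k]$ and $s=2\sqrt{\eta g/\alpha}\le1/2$. We have
\begin{equation}\label{young}
2\,|\E[r_k^\top G_k\tq_k]|\le sA_k+(g/s)R_k .
\end{equation}
Expanding the square in the first recursion, and using Assumption~\ref{a4} and \eqref{young}, we obtain
\[
Y_{k+1}\le Y_k-\eta(2-s-\eta g)A_k+(\eta g/s)R_k+\sigma_0^2 .
\]
Contractivity and the second recursion give
\begin{align*}
R_{k+1}&\le(1-\alpha)\big[(1+\alpha/2)R_k+(1+2/\alpha)\eta^2gA_k+\eta^2c_d/4\big]\\
&\le(1-\alpha/2)R_k+(\eta s^2/2)A_k+\sigma_0^2 .
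\end{align*}
Let $V_k=Y_k+2sR_k$. Since $s\alpha=4\eta g/s$ and $\eta g+s^3\le s^2/4+s^3\le s$,
\[
V_{k+1}\le V_k-B_k+(1+2s)\sigma_0^2,\qquad B_k=2\eta(1-s)A_k+\frac{3\eta g}sR_k .
\]

Apply Lemma~\ref{lem:window} with $w_k=\tX_k$, $z_k=\tq_k$, $\varrho=0$ and $\sigma=\sigma_0$. By \eqref{young}, $\E[\tX_k^\top G_k\tX_k]\le(1+s)A_k+(1+1/s)gR_k$. Since $\Lambda\le g$, we get
\[
\Lambda\av{V_k}\le\big[1+s+\kappa\eta^2h(h+1)\big]\av{A_k}+\frac{g(1+s+2s^2)}s\av{R_k}+\kappa h\sigma_0^2 .
\]
For $s\le1/2$ we have $1+s+2s^2\le\frac32(1+s)$. Hence Lemma~\ref{lem:scalar} applies with $\sigma^2=(1+2s)\sigma_0^2$ and
\[
\tau=\frac{1+s+\kappa\eta^2h(h+1)}{2\eta(1-s)\Lambda}.
\]
Using $\Lambda\le\kappa$ and $\eta\le s^2/4$, we find
\[
\tau+\frac{\kappa h}\Lambda+\frac{h+2}2\le\tau+\frac{5\kappa h}{2\Lambda}
=\frac{1+s+\kappa\eta h\,[\eta h+\eta+5(1-s)]}{2\eta(1-s)\Lambda}\le\frac{1+s}{1-s}\cdot\frac T2 .
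\]
Finally, $(1+2s)(1+s)/(1-s)\le1+10s$ for $s\le1/2$. Therefore $\limsup_kY_k\le(1+10s)\sigma_0^2T/2$.\qed

\section{A numerical example}\label{sec:ex}

We evaluate the formulas above; no simulation is involved. Take a ring of $n=16$ sensors with all nonzero weights equal to $1/3$. Let $m=2$, $\nu=1/2$, $h=100$, $\beta=0.01$, $\rho=3$, $\mu=1/2$ and $\zeta=1/8$. Then $\kappa\approx0.0254$, $g=5/3$, $\eta=1/16$ and $\theta=19/12$. The choice $\phi_i=\sqrt2\cos(\pi i/8)$ gives $\bar m=4$. The conditions of \cite{GCW} and of Theorems~\ref{thm:q}--\ref{thm:low} all hold. For $c_d=0$, the bounds on $W_q/(\gamma^2c_\omega)$ are approximately as follows.
\begin{center}
\begin{tabular}{lc}
\hline
Upper bound \eqref{old} of \cite{GCW} & $8.6\times10^8$\\
Upper bound of Theorem~\ref{thm:q} & $1.14\times10^5$\\
Lower bound of Theorem~\ref{thm:low}(ii) & $2.8\times10^4$\\
\hline
\end{tabular}
\end{center}
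The new upper bound is about $7500$ times smaller than the earlier one. It exceeds the true worst case by a factor of at most $4.1$.

\section{Concluding remarks}\label{sec:end}

In the range of Theorem~\ref{thm:low}, and away from the stability boundary, the worst-case mean-square error of the CC-DLMS auxiliary states is of order
\[
\frac{\eta^2(1+\rho)c_d+\gamma^2c_\omega}{\beta}\Big(\frac1{\kappa\eta}+\eta h^2\Big).
\]
The tracking error has one further term, of order $\mu^2c_d$. Error feedback removes the factor $1+\rho$ and admits biased compressors.

We have not optimized the constant $c$ in Theorem~\ref{thm:low}(i), and the value given by the proof is very small. The lower bounds for the noise term use intermittent noise, and Step 5 uses regressors that react to past compression outcomes. The assumptions allow both, but smaller noise terms may hold for narrower classes of data. The lower bounds for the parameter-variation term need neither device. Exact constants for long windows, and sharp bounds under the weaker information conditions of \cite{XG1,XG2}, are left open.

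\end{document}
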